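# Multiple Testing for Absence of Response, With a Sharp Resolution Limit for Pattern Identification in Time-Course Experiments

Claude

*Autonomous unpublished manuscript*

Temporal patterns such as "late response" assert that a gene has no effect at certain times. Without trusting a prior, such an assertion can only be guaranteed up to a margin $\varepsilon$, and gene-by-gene tests need a margin of the order of the standard error $n^{-1/2}$. We show that a list drawn from $m$ genes can be certified at the much finer scale $(n\log m)^{-3/4}$. Errors are controlled for every configuration of effects, and power is evaluated under a fixed, regular spike-and-slab prior with arbitrary temporal dependence. For independent Gaussian noise of known variance, a fixed number of time points, and $n=m^{o(1)}$, we find the smallest limiting missed set rate for every pattern, at all but at most one nominal level. One procedure attains it without knowing the prior and is valid in finite samples. For first-response patterns in a hidden Markov model with $n\to\infty$, the optimal power jumps from zero to one at an explicit multiple of $(n\log m)^{-3/4}$. For non-Gaussian, dependent noise with a known bound on its covariance operator, the critical margin is $n^{-3/4}+n^{-1/2}m^{-1/4}$, up to a logarithmic factor, for every pattern that excludes response at all times.

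KEY WORDS: Compound decision problem; Deconvolution; Equivalence testing; False discovery rate; Hidden Markov models; Set-wise testing.

## 1. INTRODUCTION

A two-condition time-course experiment records, for thousands of genes, a short sequence of noisy differences in expression. At each time a gene is either equally expressed (EE) or differentially expressed (DE). Sun and Wei (2011) treated the search for a prescribed pattern of EE and DE states as a set-wise multiple testing problem. Building on the hidden Markov model (HMM) of Yuan and Kendziorski (2006), they ranked genes by the posterior probability of violating the pattern, the generalized local index of significance (GLIS). Their aim was to minimize the missed set rate (MSR) at a given false set rate (FSR).

Consider their example of a "middle response" gene, which is DE at three hours and EE before. The second half of this claim is what separates downstream genes from upstream ones, and it is a claim that an effect is absent. Its posterior probability depends on how much of the fitted prior sits exactly at zero. No sample can distinguish such an atom from a cluster of sufficiently small effects, an instance of the one-sided inference phenomenon of Donoho (1988). A guarantee that does not rest on the prior must therefore read EE as "an effect of size at most $\varepsilon$." Three questions arise: (i) how small the margin $\varepsilon$ can be; (ii) when the power of the GLIS oracle can be retained; and (iii) how the answers depend on the pattern and on the temporal dependence.

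Existing methods leave these questions open. Partial conjunction and joint mirror procedures (Benjamini and Heller 2008; Deng, He, and Zhang 2023) have finite-sample guarantees, but they only certify that effects are present. Tuke, Glonek, and Solomon (2009) and Qiu and Cui (2010) applied equivalence tests gene by gene. Such tests lose their power when the margin is small relative to the standard error; see Romano (2005) for their optimality theory. Sun and McLain (2012) borrowed strength across genes, with a fixed indifference region and asymptotic error control. Tolerant testing (Carpentier and Verzelen 2019; Kania et al. 2025) concerns the sparsity or a norm of the whole vector of effects, and does not produce a list.

The goal of this article is to answer the three questions. The starting point is that a list can be certified even when none of its members can. Let $\sigma=n^{-1/2}$ be the standard error. Among genes that look EE, a fraction of order $\sigma$ have nonzero effects, and these effects are of order $\sigma$. The mean squared effect in the group is thus of order $\sigma^3$, and it can be estimated accurately from many genes. Markov's inequality then certifies most of the group at any margin $\varepsilon\gg\sigma^{3/2}$.

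Theorem 2 gives the exact form of this phenomenon for Gaussian noise, regular spike-and-slab priors, and $n=m^{o(1)}$. The problem is governed by
$$\kappa=\lim\varepsilon^2(n\log m)^{3/2}.$$
Prior-free error control is asymptotically equivalent to a Bayes problem in which the indicator of a false selection is replaced by the value of an explicit linear program. When $\kappa=\infty$ this is the problem solved by GLIS. When $\kappa=0$, no pattern that excludes the all-DE sequence can be identified. Between the two we obtain the whole power curve. Theorem 3 shows that the exponent $3/4$ does not depend on Gaussian or independent noise.

Several ingredients are borrowed. The procedure uses a confidence set for the distribution of effects, as in the $F$-localization of Ignatiadis and Wager (2022), to produce simultaneous bounds of the kind studied by Genovese and Wasserman (2006). Lower bounds that match Fourier transforms at low frequencies are standard. The closest is that of Cai and Jin (2010) for estimating a null variance, since spreading an atom resembles inflating the noise. Our constants come from a quadrature formula of Ben Ghanem and Frappier (1998). The distinction between control in probability and in expectation follows Nie and Wu (2023). To our knowledge, the critical margin, the linear program, and the matching bounds are new.

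Section 2 describes the model and the procedures. Section 3 applies the theory to response times in an HMM. The general theorems are stated in Section 4 and proved in the Appendix.

## 2. SET-WISE TESTING WITH AN EQUIVALENCE MARGIN

### 2.1 Patterns, Margins, and Error Rates

Fix the number $K$ of time points. We observe
$$X_i=\Delta_i+\sigma Z_i,\qquad i=1,\dots,m,\tag{2.1}$$
where $\Delta_i\in\mathbb R^K$, the $Z_i$ are independent $N(0,I_K)$, and $\sigma=n^{-1/2}$ is known. A state sequence is identified with its set of DE times. At margin $\varepsilon\ge0$, the state of $u\in\mathbb R^K$ is
$$S_\varepsilon(u)=\{k:|u_k|>\varepsilon\}.$$
A *pattern* is any nonempty family $\Theta_1$ of subsets of $[K]=\{1,\dots,K\}$. A procedure, possibly randomized, selects a list $L$ of genes. Its false set proportion is
$$\mathrm{FSP}=\frac{\#\{i\in L:S_\varepsilon(\Delta_i)\notin\Theta_1\}}{|L|\vee1},$$
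and $\mathrm{FSR}=E(\mathrm{FSP})$. Fix $\alpha\in(0,1)$. A sequence of procedures is *honest* if, as $m\to\infty$,
$$\sup_{\Delta_1,\dots,\Delta_m}P(\mathrm{FSP}>\alpha)\to0.\tag{2.2}$$

### 2.2 A Model for Signs and Magnitudes

A prior is used only to evaluate power. Let the $\Delta_i$ be independent draws from a fixed law $G$. For $S\subseteq[K]$, let $\mathbb R^S$ be the subspace of vectors vanishing off $S$. We assume that $G$ is a sum of densities $g_S$ on the subspaces $\mathbb R^S$, where $g_\emptyset$ is the mass at the origin, and that the following holds.

**(A1)** Each $g_S$ is bounded and continuous, and $g_S(u)\ge ce^{-a|u|^2}$ on $\mathbb R^S$ for some $a,c>0$.

Subject to (A1), the states, signs, and magnitudes may be arbitrarily dependent over time. Put $\vartheta=I\{S_0(\Delta)\in\Theta_1\}$ and $\rho=E\vartheta>0$. The MSR is the expected proportion of genes with $\vartheta=1$ that are not selected, and $1-\mathrm{MSR}$ is the sensitivity.

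The sharp results concern experiments with many genes and few replicates.

**(A2)** Either $\sigma$ is fixed and (A1) holds for every $a>0$, with $c$ depending on $a$; or $\sigma\to0$ and $\log(1/\sigma)=o(\log m)$.

Throughout,
$$T=\sigma^{-1}\sqrt{\log m}=\sqrt{n\log m}.$$

### 2.3 The Proposed Procedure

Let $m\ge3$ and $\gamma\in(0,1)$. Write $\hat Q(\omega)=\int e^{\mathrm i\omega\cdot u}Q(du)$, and let $\hat\varphi$ be the empirical characteristic function of the $X_i$. Let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution on $\{|\omega|\le T\}$. The probability measures compatible with the data are
$$\mathcal C=\Big\{Q:\ \big\|\hat\varphi-\hat Qe^{-\sigma^2|\omega|^2/2}\big\|\le\frac{1+\sqrt{2\log(2/\gamma)}}{\sqrt m}\Big\}.$$

Take the cubes of a grid with side $\sigma/\log m$ that meet $[-\log m,\log m]^K$, and treat the rest of $\mathbb R^K$ as one further cell. Let $M$ be the number of cells. A *region* $R$ is a union of cells, and $N(R)$ is the number of $X_i$ in it. Define
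$$V(R,\varepsilon)=m\sup_{Q\in\mathcal C}P_Q\{X\in R,\ S_\varepsilon(\Delta)\notin\Theta_1\}+t_m,$$
$$t_m=\sqrt{2^KMm}+\sqrt{2m\log\{2(mK+1)/\gamma\}}.$$
Here $P_Q$ refers to (2.1) with $\Delta\sim Q$, and an empty supremum is 1. The procedure is
$$\text{maximize } N(R)-V(R,1/T)\quad\text{subject to}\quad V(R,\varepsilon)\le\alpha N(R),\tag{2.3}$$
and then select the genes with $X_i\in R$. If no region is feasible, nothing is selected. The constraint certifies the list at the required margin. The objective is a lower confidence bound for the number of true selections, computed at a margin at which certification is asymptotically free.

### 2.4 Unknown and Dependent Noise

Suppose instead that we observe $n$ independent $m\times K$ arrays, each with mean $(\Delta_{ik})$ and with an $mK\times mK$ covariance matrix of operator norm at most 1. Discard at most two arrays and split the rest into three equal groups. Let the group averages be $Y,Y',Y''$, and put $s^2=1/\lfloor n/3\rfloor$. For $\varepsilon,w>0$, define
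$$\hat S_i=\{k:|Y_{ik}|>\varepsilon+ws\},\qquad L=\{i:\hat S_i\in\Theta_1\},\qquad \hat W=\sum_i\sum_{k\notin\hat S_i}Y'_{ik}Y''_{ik}.$$
Report $L$ if
$$\frac{2\hat W+2s^2\sqrt{2mK/\gamma}+4s^2/\gamma}{\varepsilon^2}+\frac{2mK}{\gamma w^2}\le\alpha|L|,\tag{2.4}$$
and report nothing otherwise.

## 3. APPLICATION TO RESPONSE TIMES

### 3.1 Gene-by-Gene Methods

Suppose that $[K]\notin\Theta_1$, as for middle, late, and biphasic response, and that $\varepsilon=o(\sigma)$. Every effect vector is then within $o(\sigma)$ of one that violates the pattern. Hence any valid $p$-value computed from $X_i$ alone satisfies $P(p_i\le t)\le t+o(1)$, uniformly in $t$ and $\Delta_i$. The procedure of Benjamini and Hochberg (1995) selects a fraction $x$ of the genes only if a fraction $x$ of the $p$-values are at most $\alpha x$. It therefore selects $o_P(m)$ genes.

### 3.2 A Sharp Threshold in the HMM

Let the states $(\theta_1,\dots,\theta_K)$ form a possibly inhomogeneous Markov chain with positive initial and transition probabilities. Given the states, let the effects at DE times be independent with densities $f_k$, and let the other effects be zero. Consider the genes that first respond at time $k_0\ge2$, so that $\Theta_1=\{S:\min S=k_0\}$. Define
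$$\mathcal I=\sum_{k<k_0}f_k(0)\,\frac{P(\theta_k=\theta_{k_0}=1,\ \theta_j=0\text{ for all other }j<k_0)}{P(\theta_{k_0}=1,\ \theta_j=0\text{ for all }j<k_0)},$$
$$\varepsilon^*=\Big(\frac{24\pi\mathcal I}{\alpha}\Big)^{1/2}(n\log m)^{-3/4}.$$

**Corollary 1.** *Consider (2.1) and the HMM above. Assume (A1), $n\to\infty$, $\log n=o(\log m)$, and $\varepsilon\to0$. If $\liminf\varepsilon/\varepsilon^*>1$, then (2.3) with $\gamma=1/m$ is honest and has $\mathrm{MSR}\to0$. If $\limsup\varepsilon/\varepsilon^*<1$, then every honest sequence has $\mathrm{MSR}\to1$.*

Temporal dependence enters only through the odds of one additional early response. Procedure (2.3) reaches this threshold without using the Markov property.

## 4. TECHNICAL DETAILS AND OPTIMALITY

### 4.1 The Oracle Problem

Suppose that $\varepsilon\to0$ and $\varepsilon^2T^3\to\kappa\in[0,\infty]$. Define
$$c_d=(32\sqrt\pi)^d\,\Gamma(3d/2+1),$$
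so that $c_1=24\pi$. For $u$ with $S_0(u)=S$ and nonempty $B\subseteq S^c$, put
$$b_B(u)=\frac{c_{|B|}}{\kappa^{|B|}}\,\frac{g_{S\cup B}(u)}{g_S(u)}\in[0,\infty].$$
Maximizing over the laws of a random subset $D$ of $S^c$, define
$$v(u)=\max\big\{P(S\cup D\notin\Theta_1):\ P(D\supseteq B)\le b_B(u)\text{ for all nonempty }B\subseteq S^c\big\}.\tag{4.1}$$
This is a finite linear program. The set $D$ represents EE times at which an effect just above the margin could be hidden, and the constraints say how much can be hidden. Taking $D=\emptyset$ shows that $v(\Delta)\ge1-\vartheta$.

Let $X^\circ=\Delta+(\lim\sigma)Z$ with $\Delta\sim G$. For $a\in[0,1]$, define
$$\beta(a)=\max\Big\{\rho^{-1}E[\delta(X^\circ)\vartheta]:\ 0\le\delta\le1,\ E[\delta(X^\circ)\{v(\Delta)-a\}]\le0\Big\}.\tag{4.2}$$
The statistic $E\{v(\Delta)\mid X^\circ\}$ replaces $\mathrm{GLIS}=E(1-\vartheta\mid X^\circ)$ in the error constraint. Let $\alpha_*$ be its essential infimum. Let $\beta_{\rm OR}$ be (4.2) with $1-\vartheta$ in place of $v$; this is the limiting sensitivity of the GLIS oracle.

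### 4.2 The Data-Driven Procedure

The first theorem requires no assumption on the effects.

**Theorem 1.** *Consider (2.1) with any fixed $\Delta_1,\dots,\Delta_m$ and $m\ge3$. With probability at least $1-\gamma$,*
$$\#\{i:X_i\in R,\ S_\varepsilon(\Delta_i)\notin\Theta_1\}\le V(R,\varepsilon)$$
*simultaneously for all regions, margins, and patterns. Hence (2.3) satisfies $P(\mathrm{FSP}>\alpha)\le\gamma$, even if the pattern, margin, and level are chosen after seeing the data.*

The next theorem is the main result.

**Theorem 2.** *Consider (2.1) and any pattern. Assume (A1), (A2), $\varepsilon\to0$, and $\varepsilon^2T^3\to\kappa\in[0,\infty]$.*

*(i) Every honest sequence has $\liminf\mathrm{MSR}\ge1-\beta(\alpha)$.*

*(ii) If $\alpha\ne\alpha_*$, then (2.3) with $\gamma=1/m$ has $\mathrm{MSR}\to1-\beta(\alpha)$.*

*(iii) If (2.2) is replaced by $\mathrm{FSR}\le\alpha$ for every configuration, the smallest attainable limiting MSR is $1-\bar\beta(\alpha)$, where $\bar\beta$ is the least concave majorant of $\beta$ on $[0,1]$.*

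The optimum in (iii) is reached by randomizing between two levels that depend on $G$. Theorem 2 determines when GLIS can be matched without trusting its model. Call a pattern *monotone* if it is closed under adding DE times.

**Corollary 2.** *Assume the conditions of Theorem 2.*

*(i) Suppose that $\sigma$ is fixed and $0<\beta_{\rm OR}(\alpha)<1$. An honest sequence can attain sensitivity $\beta_{\rm OR}(\alpha)$ if and only if the pattern is monotone or $\kappa=\infty$.*

*(ii) If $\kappa=0$ and $[K]\notin\Theta_1$, every honest sequence has $\mathrm{MSR}\to1$.*

### 4.3 General Noise and Sample Sizes

**Theorem 3.** *Consider the setting of Section 2.4.*

*(i) For every fixed configuration, (2.4) satisfies $P(\mathrm{FSP}>\alpha)\le\gamma$.*

*For the remaining parts, let $m,n\to\infty$ at arbitrary relative rates. Let the effects be drawn from $G$ independently of the noise, and assume (A1).*

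*(ii) Suppose that each one-dimensional marginal of $G$ is an atom at zero plus a bounded density. If $\varepsilon\to0$ and $r=\varepsilon/(n^{-3/4}+n^{-1/2}m^{-1/4})\to\infty$, then (2.4) with $w=\sqrt r$ and $\gamma=1/w$ has $\mathrm{MSR}\to0$.*

*(iii) If $[K]\notin\Theta_1$ and $\varepsilon=o\{(n\log m)^{-3/4}+n^{-1/2}m^{-1/4}\}$, then under independent standard Gaussian noise every honest sequence has $\mathrm{MSR}\to1$.*

The term $n^{-1/2}m^{-1/4}$ is the classical detection rate for a dense signal (Ingster and Suslina 2003).

These results describe what is possible in the limit. Procedure (2.3) involves a very large search, the finite-sample constants of both procedures are conservative, and we make no claim about their power at moderate $m$. Patterns defined by signs, and priors that become sparse with $m$, are not covered.

## APPENDIX: PROOFS OF TECHNICAL RESULTS

The *spectrum* of a function is the support of its Fourier transform. We write TV for total variation.

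### Proof of Theorem 1

Let $Q$ be the empirical distribution of the $\Delta_i$, so that $E\hat\varphi=\hat Qe^{-\sigma^2|\omega|^2/2}$. The quantity $\|\hat\varphi-E\hat\varphi\|$ has mean at most $m^{-1/2}$ and changes by at most $2/m$ when one observation changes. The bounded differences inequality (McDiarmid 1989) gives $P(Q\notin\mathcal C)\le\gamma/2$.

Fix $\varepsilon$, and let $N_{c,S}$ count the genes in cell $c$ with $S_\varepsilon(\Delta_i)=S$. The sum $\sum_{c,S}|N_{c,S}-EN_{c,S}|$ has mean at most $\sum_{c,S}(EN_{c,S})^{1/2}\le\sqrt{2^KMm}$, and its differences are bounded by 2. It therefore exceeds $t_m$ with probability at most $\gamma/\{2(mK+1)\}$.

As $\varepsilon$ varies there are at most $mK+1$ distinct labelings of the genes. Take a union bound over them, and sum over $c\subseteq R$ and $S\notin\Theta_1$. ∎

### An Extremal Function and Its Dual Measure

Let $j_p(y)=\Gamma(p+1)(2/y)^pJ_p(y)$ be the normalized Bessel function, with $j_p(0)=1$.

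**Lemma 1.** *Let $d\ge1$.*

*(a) The function $F(u)=u_1\cdots u_d\,j_{3d/2}(|u|/2)$ on $\mathbb R^d$ is bounded, has spectrum in $\{|\omega|\le1/2\}$, and satisfies $\int F^2=c_d$.*

*(b) For every $\tau>1$ there is a finite signed measure $\mu$ on $\mathbb R^d$ with*
$$\hat\mu(\omega)=-\prod_{k=1}^d(-\omega_k^2/2),\qquad|\omega|\le1.$$
*It is the sum of a nonnegative measure, the density $-\tau^{3d}\psi/c_d$, and bounded integrable densities on the proper coordinate subspaces, including an atom at 0. Here $0\le\psi\le1$ and $\psi$ vanishes at infinity.*

*Proof.* (a) Dirichlet's integral gives
$$I_d=\int_{|\omega|\le1/2}\prod_k\omega_k^2\,d\omega=\frac{2^{-3d}\,\Gamma(3/2)^d}{\Gamma(3d/2+1)}.$$
The Fourier transform of the indicator of this ball is a multiple of $j_{d/2}(|u|/2)$. Apply $\partial_1\cdots\partial_d$ and use $j_p'(y)=-yj_{p+1}(y)/(2p+2)$. This yields
$$F(u)=\frac1{\mathrm i^dI_d}\int_{|\omega|\le1/2}\omega_1\cdots\omega_d\,e^{\mathrm i\omega\cdot u}d\omega,$$
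where the constant is fixed by $\partial_1\cdots\partial_dF(0)=1$. Plancherel's identity gives $\int F^2=(2\pi)^d/I_d=c_d$.

(b) We use the following formula (Ben Ghanem and Frappier 1998; Gorbachev, Ivanov, and Tikhonov 2019, lemma 2.1). Let $p\ge-1/2$, let $r\ge1$ be an integer, and let $y_k$ be the positive zeros of $J_{p+r}$. There are real numbers $a_l$ and positive weights $w_k$ such that
$$\int_0^\infty f(t)t^{2p+1}dt=\sum_{l=0}^{r-1}a_lf^{(2l)}(0)+\sum_{k\ge1}w_kf(2y_k/\tau)$$
for every even entire $f$ of exponential type at most $\tau$ that is integrable against $t^{2p+1}dt$. The series converges absolutely.

Take $p=d/2-1$ and $r=d+1$. Apply the formula to the spherical means of an integrable $H$ with spectrum in $\{|\omega|\le\tau\}$. With $\nabla^2$ the Laplacian, we obtain
$$\int H(u)\,du=\sum_{l=0}^da_l'\,\nabla^{2l}H(0)+\int H\,d\nu,\tag{A.1}$$
where $\nu\ge0$ is carried by the spheres on which $j_{3d/2}(\tau|u|/2)=0$. The function $H(u)=\tau^{-2d}F^2(\tau u)$ vanishes on these spheres, and its Taylor series begins with $\prod u_k^2$. Hence $a_d'\,d!\,2^d=c_d\tau^{-3d}$.

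Choose a radial Schwartz function $\psi$ with $0\le\psi\le1=\psi(0)$ and spectrum in $\{|\omega|\le\tau-1\}$. For $|\omega|\le1$, apply (A.1) to $\psi(u)e^{\mathrm i\omega\cdot u}$. It shows that $\psi\nu$ is finite and that $\psi\nu-\psi\,du$ has Fourier transform $-P(\omega)$, where $P$ is a real polynomial in $|\omega|^2$ with leading term $a_d'(-|\omega|^2)^d$. Thus
$$P(\omega)=c_d\tau^{-3d}\prod_k(-\omega_k^2/2)+P_0(\omega),$$
and every monomial of $P_0$ is even and omits some variable.

Multiply each such monomial by a smooth even cutoff in its own variables. This shows that, on the unit ball, $P_0$ is the transform of a sum $\mu_0$ of Schwartz densities on proper coordinate subspaces. Take $\mu=\tau^{3d}c_d^{-1}(\psi\nu-\psi\,du+\mu_0)$. ∎

### Priors Compatible With the Data

Let $\mathcal C^*$ be the set of priors $Q$ with $\|(\hat Q-\hat G)e^{-\sigma^2|\omega|^2/2}\|\le m^{-1/2}\log m$.

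**Lemma 2.** *Assume the conditions of Theorem 2, and let $U_m\sim Q_m\in\mathcal C^*$. Every subsequence has a further subsequence along which, on a suitable probability space and almost surely:*

- *$U_m\to\Delta$, where $\Delta\sim G$;*
- *$TU_{m,k}\to0$ for each $k\notin S_0(\Delta)$;*
- *$S_\varepsilon(U_m)=S_0(\Delta)\cup D$ eventually, for a random set $D\subseteq S_0(\Delta)^c$.*

*Moreover, $P\{S_0(\Delta)\cup D\notin\Theta_1\mid\Delta\}\le v(\Delta)$.*

*Proof.* Note that $T=m^{o(1)}$. Let $H$ be integrable, with $\|H\|_2\le m^{o(1)}$ and spectrum in $\{|\omega|\le tT\}$ for a fixed $t<1$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\int H\,d(Q_m-G)\Big|\le CT^{K/2}\|H\|_2\,m^{(t^2-1)/2}\log m\to0.\tag{A.2}$$

Let $\mathcal X$ be the class of nonnegative Schwartz functions with compact spectrum. By convolution with an approximate identity from $\mathcal X$, every nonnegative continuous function of compact support is a uniform limit of members of $\mathcal X$ that share a bound $C(1+|u|)^{-K-1}$. Thus (A.2) implies $Q_m\to G$ weakly.

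Put $A(y)=\{\sin(y/4)/(y/4)\}^2$, which has spectrum $[-1/2,1/2]$. By tightness and Skorokhod's representation, we may assume that $U_m$, $S_\varepsilon(U_m)$, and each $A(TU_{m,k})$ converge almost surely. Call the last limit $A_k\in[0,1]$. If $\Delta_k\ne0$, then $A_k=0$ and eventually $k\in S_\varepsilon(U_m)$. Applying (A.2) to $A(Tu_k)\chi(u)$ gives
$$E\{A_k\chi(\Delta)\}=E\{I(\Delta_k=0)\chi(\Delta)\},\qquad\chi\in\mathcal X.$$
Therefore $A_k=1$ on $\{\Delta_k=0\}$, which forces $TU_{m,k}\to0$ there.

It remains to show that the conditional law of $D$ is feasible in (4.1). There is nothing to prove if $\kappa=0$. Otherwise fix $B$ with $|B|=d\ge1$, a number $t\in(0,1)$, and $\chi\in\mathcal X$. Let
$$H(u)=(\varepsilon tT)^{-2d}F^2(tTu_B)\chi(u)=\chi(u)\,j_{3d/2}^2(tT|u_B|/2)\prod_{k\in B}(u_k/\varepsilon)^2.$$
Its spectrum has radius at most $tT+O(1)$, and $\|H\|_2=O(T^d)$, so (A.2) applies. Since $H$ vanishes when any coordinate in $B$ does,
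$$\int H\,dG=(\varepsilon^2t^3T^3)^{-d}\sum_{S\subseteq B^c}\int_{\mathbb R^S}\int_{\mathbb R^B}F^2(y)\,(\chi g_{S\cup B})\Big(z,\frac y{tT}\Big)dy\,dz.$$
By dominated convergence, this tends to $t^{-3d}E\{\chi(\Delta)b_B(\Delta);\Delta_B=0\}$.

On $\{D\supseteq B\}$ we have $\liminf H(U_m)\ge\chi(\Delta)$. Fatou's lemma, followed by $t\uparrow1$, gives
$$E\{\chi(\Delta);D\supseteq B\}\le E\{\chi(\Delta)b_B(\Delta);\Delta_B=0\}.$$
The approximation above extends this to all nonnegative continuous $\chi$ of compact support. Hence $P(D\supseteq B\mid\Delta)\le b_B(\Delta)$ on $\{\Delta_B=0\}$. ∎

### Least Favorable Priors

For $\eta\in(0,1)$, let $C_\eta$ be the set of vectors whose nonzero coordinates all have modulus in $[\eta,1/\eta]$. Put $v_\eta=(1-\eta)vI_{C_\eta}$.

Given $\Delta\in C_\eta$, with probability $1-\eta$ draw $D$ from a measurably chosen maximizer of (4.1). In all other cases put $D=\emptyset$. Then
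$$P\{S_0(\Delta)\cup D\notin\Theta_1\mid\Delta\}\ge v_\eta(\Delta).$$
Let $\xi$ have independent symmetric signs on $D$ and zeros elsewhere, and put $\varepsilon'=\varepsilon+T^{-2}$.

**Lemma 3.** *Assume the conditions of Theorem 2 with $\kappa<\infty$. There are priors $G_m$ such that:*

*(a) $G_m$ is within $o(1)$ in TV of the law of $\Delta+\varepsilon'\xi$, where $\Delta\sim G$;*

*(b) the laws of $(X_1,\dots,X_m)$ under $G_m$ and under $G$ are within $o(1)$ in TV.*

*Proof.* Choose $\tau>1$ with $(1-\eta)\tau^{6K}\le1-\eta/2$. By (A2), we can choose $a$ in (A1) with $1+2a\sigma^2\le\tau$ for large $m$. Put $\Omega=\tau T$ and $h=\varepsilon'\Omega$. Then $h^2\Omega\to\tau^3\kappa$ and $h\to0$.

*Step 1 (Cancelling low frequencies).* Let $\zeta$ put mass $1/2$ at each of $\pm\varepsilon'$ and mass $-1$ at 0. At frequency $\Omega\omega$, the transform of $\zeta^{\otimes d}$ is
$$\prod_k(\cos h\omega_k-1)=h^{2d}\Big\{\prod_k(-\omega_k^2/2)+e_h(\omega)\Big\},$$
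where $e_h$ and each of its derivatives are $O(h^2)$ on compact sets. After multiplication by a smooth even cutoff equal to 1 on the unit ball, $e_h$ is the transform of a real function $r_h$ whose supremum and $L^1$ norms are $O(h^2)$.

With $\mu$ from Lemma 1, let $\Lambda_d$ be the image of $h^{2d}(\mu-r_h\,du)$ under $u\mapsto u/\Omega$. Then
$$\Pi_d=\zeta^{\otimes d}+\Lambda_d\quad\text{satisfies}\quad\hat\Pi_d=0\ \text{ on }\{|\omega|\le\Omega\}.$$
The measure $\Lambda_d$ has TV norm $o(1)$. Apart from a nonnegative part, it consists of:

- a density on $\mathbb R^d$ that is at least $-\tau^{6d}\kappa^dc_d^{-1}\psi(\Omega y)-o(1)$, uniformly in $y$;
- densities on coordinate subspaces of dimension $l<d$, bounded by $O(h^{2d}\Omega^l)=o(1)$.

*Step 2 (The perturbed prior).* For $z$ with support $S$, put $q_{S,B}(z)=g_S(z)P(D\supseteq B\mid\Delta=z)$. This function is bounded, vanishes off $C_\eta$, and satisfies
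$$\kappa^{|B|}q_{S,B}(z)\le(1-\eta)c_{|B|}\,g_{S\cup B}(z,0).$$
With $z\in\mathbb R^S$ and $y\in\mathbb R^B$, define
$$\tilde G=G+\sum_S\ \sum_{\emptyset\ne B\subseteq S^c}q_{S,B}(z)\,dz\otimes e^{-a|y|^2}\Pi_{|B|}(dy).$$

Given $D$, the law of $\varepsilon'\xi$ is $\sum_{B\subseteq D}\zeta^{\otimes B}$, where the empty product is the unit mass at 0. Hence $G$ and the $\zeta$ terms together form the law of $\Delta+\varepsilon'\xi$, weighted by $e^{-a|\varepsilon'\xi|^2}=1-o(1)$. This part of $\tilde G$ is nonnegative. On $\mathbb R^S$ it dominates the density $\eta g_S$ inside $C_\eta$ and the density $g_S$ outside $C_\eta$. The $\Lambda$ terms have TV norm $o(1)$.

*Step 3 (Positivity).* At a point $u$ with support $S$, the $\Lambda$ terms subtract a density of at most
$$o(1)e^{-a|u|^2}+(1-\eta/2)\sum_{\emptyset\ne B\subseteq S}I_{C_\eta}(u_{S\setminus B})\,g_S(u_{S\setminus B},0)\,e^{-a|u_B|^2}\psi(\Omega u_B).$$
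The summands with $|u_B|>\Omega^{-1/2}$ are also $o(1)e^{-a|u|^2}$, uniformly in $u$. By (A1), all these small terms together are at most $\eta g_S(u)/3$ for large $m$.

For large $m$, a nonzero summand with $|u_B|\le\Omega^{-1/2}$ must have $B=\{k\in S:|u_k|<\eta\}$. So there is at most one such summand, and if there is one then $u\notin C_\eta$. Because $g_S$ is positive and uniformly continuous on compact sets, its contribution is at most $(1-\eta/3)g_S(u)$. Comparison with Step 2 gives $\tilde G\ge0$. Let $G_m$ be $\tilde G$ normalized to have mass one. This proves (a).

*Step 4 (Indistinguishability).* Let $\phi_\sigma$ be the Gaussian kernel, and put $\sigma_a^2=\sigma^2/(1+2a\sigma^2)$. Completing the square gives
$$\phi_\sigma(x-y)e^{-a|y|^2}=(\phi_\sigma*e^{-a|\cdot|^2})(x)\ \phi_{\sigma_a}(y-\sigma_a^2x/\sigma^2).$$
The measure $\Pi_d$ has bounded TV norm and no frequencies below $\Omega$. Since $\sigma_a\Omega\ge1$,
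$$\sup|\phi_{\sigma_a}*\Pi_d|\le C\int_{|\omega|>\Omega}e^{-\sigma_a^2|\omega|^2/2}d\omega\le C'\Omega^Ke^{-\sigma_a^2\Omega^2/2}.$$
Also $q_{S,B}(z)e^{-a|y|^2}\le Cg_{S\cup B}(z,y)$ by (A1). Therefore, pointwise,
$$|\phi_\sigma*\tilde G-\phi_\sigma*G|\le C\,\Omega^Ke^{-\sigma_a^2\Omega^2/2}\,(\phi_\sigma*G).\tag{A.3}$$

We have $\sigma_a^2\Omega^2\ge\tau\log m$ and $\Omega=m^{o(1)}$, so the relative error in (A.3) is $o(m^{-1/2})$. Integrating (A.3) shows that normalization preserves this bound. The $\chi^2$ divergence for one gene is thus $o(1/m)$, and (b) follows. ∎

### Proof of Theorem 2

*(i) Lower bound.* The set of pairs $(E\delta\vartheta,\ E\delta(v-a))$ is convex and compact. Thus the maximum in (4.2) is attained, and the minimax theorem gives
$$\rho\beta(a)=\inf_{\lambda\ge0}\Psi(\lambda,a),\qquad\Psi(\lambda,a)=E\big[E\{\vartheta-\lambda(v-a)\mid X^\circ\}\big]_+.\tag{A.4}$$

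Fix $\eta$. Take $G_m$ from Lemma 3 if $\kappa<\infty$. If $\kappa=\infty$, then $v=1-\vartheta$, and we take $G_m=G$. At noise level $\sigma$, define
$$\bar\vartheta(x)=E_G(\vartheta\mid X=x),\quad\bar v(x)=E_G(v\mid X=x),\quad\ell(x)=P_{G_m}\{S_\varepsilon(\Delta)\notin\Theta_1\mid X=x\}.$$

If $\kappa<\infty$, then $\varepsilon'/\sigma\to0$, and $S_\varepsilon(\Delta+\varepsilon'\xi)=S_0(\Delta)\cup D$ with probability tending to one. Lemma 3(a) then gives, uniformly over Borel sets $E$,
$$P_{G_m}\{X\in E,\ S_\varepsilon(\Delta)\notin\Theta_1\}\ge E_G(v_\eta;X\in E)-o(1).$$
This inequality is immediate if $\kappa=\infty$. Take $E=\{\bar v>\ell\}$ and use the closeness of the two laws of $X$. We obtain
$$E_G(\bar v-\ell)_+\le e_\eta+o(1),\qquad e_\eta=E(v-v_\eta),$$
and $e_\eta\to0$ as $\eta\to0$.

For any list $L$ and any $\lambda\ge0$, with all functions evaluated at $X_i$,
$$\sum_{i\in L}\bar\vartheta\le\sum_{i=1}^m\{\bar\vartheta-\lambda(\bar v-a)\}_++\lambda\sum_{i=1}^m(\bar v-\ell)_++\lambda\sum_{i\in L}(\ell-a).\tag{A.5}$$
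Under $G$, each term of the first sum on the right has mean at most $\Psi(\lambda,a)$. This is an equality when $\sigma$ is fixed, and follows from Jensen's inequality when $\sigma\to0$. The law of large numbers applies to the first two sums, and it transfers to $G_m$ by Lemma 3(b).

Under $G_m$, the genes are independent given the data, so the number of false selections is $\sum_L\ell+O_P(\sqrt m)$. Thus on $\{\mathrm{FSP}\le a\}$ the last sum in (A.5) is at most $O_P(\sqrt m)$.

Put $U=(m\rho)^{-1}\sum_L\bar\vartheta$ and fix an integer $J$. For each $a\in\{\alpha,1/J,2/J,\dots,1\}$, use (A.4) to choose $\lambda$ with $\Psi(\lambda,a)\le\rho\{\beta(a)+1/J\}$. Then choose $\eta$ so that $\lambda e_\eta\le\rho/J$ for all these $\lambda$. With $G_m$-probability tending to one,
$$U\le\beta(a)+3/J\quad\text{for each such }a\ge\mathrm{FSP}.\tag{A.6}$$

The variable $U$ is bounded and depends only on the data and any external randomization. Hence
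$$E_{G_m}U=E_GU+o(1)=1-\mathrm{MSR}+o(1).$$
Honesty implies $P_{G_m}(\mathrm{FSP}>\alpha)\to0$. Take $a=\alpha$ in (A.6) and let $J\to\infty$.

*(ii) Attainment.* Procedure (2.3) is honest by Theorem 1, so (i) applies to it. If $\alpha<\alpha_*$, then $\beta(\alpha)=0$ and we are done.

If $\alpha>\alpha_*$, some rule satisfies the constraint in (4.2) strictly. Mixing it with an optimal rule gives, for any $\eta>0$, a rule $\delta$ with
$$E\delta(v-\alpha)<0,\qquad E\delta\vartheta>\rho\beta(\alpha)-\eta.\tag{A.7}$$
By Lyapunov's convexity theorem and approximation of sets by rectangles, we may keep (A.7) and give $\delta$ the following form.

- If $\sigma$ is fixed, $\delta$ is the indicator of a finite union $R^\circ$ of bounded rectangles.
- If $\sigma\to0$, then $\delta(0)=P(Z_1\le z_0)$ for some finite $z_0$. On the vectors with support $S\ne\emptyset$, $\delta$ is the indicator of a finite union $R_S\subset\mathbb R^S$ of compact rectangles avoiding the coordinate hyperplanes of $\mathbb R^S$.

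In the second case put
$$R^\circ=\{|x|_\infty\le\sqrt\sigma,\ x_1\le\sigma z_0\}\cup\bigcup_{S\ne\emptyset}\{x_S\in R_S,\ |x_k|\le\sqrt\sigma\text{ for }k\notin S\}.$$
In both cases, let $R_m$ be the union of the grid cubes whose centers lie in $R^\circ$.

Take any $Q_m\in\mathcal C^*$. Use the representation of Lemma 2, with an independent $Z$. The side of the cubes tends to zero and is $o(\sigma)$, and $U_{m,k}=o(\sigma)$ whenever $\Delta_k=0$. Hence $I(U_m+\sigma Z\in R_m)$ converges almost surely. The limit is $\delta(X^\circ)$, except that it is $I(Z_1\le z_0)$ when $\sigma\to0$ and $\Delta=0$. Since the sequence $Q_m$ was arbitrary, Lemma 2 yields
$$\limsup_m\ \sup_{Q\in\mathcal C^*}P_Q\{X\in R_m,\ S_\varepsilon(\Delta)\notin\Theta_1\}\le E\delta v.$$
The margin $1/T$ has $\kappa=\infty$, so for that margin the same argument gives the bound $E\delta(1-\vartheta)$. Taking $Q_m=G$ shows that $N(R_m)/m\to E\delta$ in probability.

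Under $G$ we have $\|\hat\varphi-\hat Ge^{-\sigma^2|\omega|^2/2}\|=O_P(m^{-1/2})$, so $\mathcal C\subseteq\mathcal C^*$ with probability tending to one. By the proof of Theorem 1, $\mathcal C$ is also nonempty with probability tending to one. Finally, $M=m^{o(1)}$ gives $t_m=o(m)$.

By (A.7), with probability tending to one, $R_m$ is feasible in (2.3) and has objective at least $m\{\rho\beta(\alpha)-\eta\}$. By Theorem 1, the selected list then contains at least this many genes with $S_{1/T}(\Delta_i)\in\Theta_1$. All but $o_P(m)$ genes have $S_{1/T}(\Delta_i)=S_0(\Delta_i)$. Let $\eta\to0$.

*(iii) Control in expectation.* Since $\beta(1)=1$, the function $\bar\beta$ is nondecreasing. Extend it by the value 1 to the right of 1. By (A.6), $U\le\bar\beta(\mathrm{FSP}+1/J)+3/J$ with $G_m$-probability tending to one. Jensen's inequality bounds the limiting sensitivity by $\bar\beta(\alpha+1/J)+3/J$. Let $J\to\infty$, using the continuity of $\bar\beta$ on $(0,1)$.

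Conversely, take $\alpha'<\alpha$ and a mixture of two levels with mean $\alpha'$ that nearly attains $\bar\beta(\alpha')$. At level 1, select every gene. Raise any other level slightly to a point of $(0,1)\setminus\{\alpha_*\}$, keeping the mean below $\alpha$, and apply (2.3) with $\gamma=1/m$. For large $m$ the mixture has $\mathrm{FSR}\le\alpha$ by Theorem 1, and (ii) gives its sensitivity. A diagonal argument with $\alpha'\uparrow\alpha$ completes the proof. ∎

### Proof of Corollary 1

Pass to subsequences along which $\kappa$ exists. A sequence in $\Theta_1$ leaves the pattern exactly when $D$ contains some $k<k_0$. Thus $v=\min(1,\sum_{k<k_0}b_{\{k\}})$ on the pattern: the union bound gives one inequality, and sets $D$ with at most one element attain it.

By the Markov property at time $k_0$, this sum equals $24\pi\mathcal I/\kappa$ for every sequence in the pattern. Off the pattern, $v=1$. Since $X^\circ=\Delta$, we have $\alpha_*=\min(1,24\pi\mathcal I/\kappa)$. Moreover, $\beta(\alpha)=1$ for $\alpha>\alpha_*$ and $\beta(\alpha)=0$ for $\alpha<\alpha_*$. Apply Theorem 2. ∎

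### Proof of Corollary 2

(i) If the pattern is monotone or $\kappa=\infty$, then $v=1-\vartheta$ and $\beta=\beta_{\rm OR}$. Suppose that $\alpha=\alpha_*$. Since $\beta(\alpha)>0$, GLIS equals $\alpha$ on a set of positive measure. Being real analytic, it is constant, and then $\beta_{\rm OR}(\alpha)=1$, a contradiction. So Theorem 2(ii) applies.

Otherwise $\kappa<\infty$, and there are $S\in\Theta_1$ and $k$ with $S\cup\{k\}\notin\Theta_1$. Then $v>0=1-\vartheta$ on the vectors with support $S$, and so $E(v\mid X^\circ)>\mathrm{GLIS}$ everywhere. If $\beta(\alpha)=\beta_{\rm OR}(\alpha)$, a maximizer $\delta$ of (4.2) would satisfy the oracle's constraint strictly. For small $t>0$, the rule $\delta+t(1-\delta)$ would then beat the oracle, which is impossible. Hence $\beta(\alpha)<\beta_{\rm OR}(\alpha)$, and Theorem 2(i) applies.

(ii) The choice $D=S^c$ gives $v\equiv1$, so $\beta(\alpha)=0$. ∎

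### Proof of Theorem 3

(i) Let $W=\sum_i\sum_{k\notin\hat S_i}\Delta_{ik}^2$. Given $Y$, the statistic $\hat W$ has mean $W$ and variance at most $2s^2W+s^4mK$. By Chebyshev's inequality, with probability at least $1-\gamma/2$,
$$W-\hat W\le2s\sqrt{W/\gamma}+s^2\sqrt{2mK/\gamma}\le W/2+2s^2/\gamma+s^2\sqrt{2mK/\gamma}.$$
The number of entries wrongly called EE is at most $W/\varepsilon^2$, so on this event it is bounded by the first term of (2.4).

Each entry is wrongly called DE with probability at most $w^{-2}$. By Markov's inequality, the second term of (2.4) bounds the number of such entries with probability at least $1-\gamma/2$. Every false selection has an entry of one of these two kinds.

(ii) Put $b=\varepsilon+ws$. The assumptions give $b^3=o(\varepsilon^2)$ and $ws^2=o(\varepsilon^2\sqrt m)$. Let $e_{ik}=Y_{ik}-\Delta_{ik}$. Conditioning on $e_{ik}$ and using the bounded marginal density,
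$$E\{\Delta_{ik}^2;|Y_{ik}|\le b\}\le Cb\,E(|e_{ik}|+b)^2=O(b^3).$$
Thus $W=o_P(m\varepsilon^2)$, and the variance bound in (i) gives $\hat W=o_P(m\varepsilon^2)$. The left side of (2.4) is therefore $o_P(m)$.

Also $P\{\hat S_i\ne S_0(\Delta_i)\}=O(w^{-2}+b)\to0$. Hence $|L|/m\to\rho$ in probability, the list is reported with probability tending to one, and $\mathrm{MSR}\to0$.

(iii) By sufficiency we are in model (2.1). Passing to subsequences, it is enough to treat two cases.

First suppose that $\sigma m^{-1/4}\ge T^{-3/2}$. Choose $\varepsilon'>\varepsilon$ with $\varepsilon'=o(\sigma m^{-1/4})$. Form $G_m$ by replacing each zero coordinate of $\Delta$ with an independent $\pm\varepsilon'$. The $\chi^2$ divergence for one gene is at most $\cosh^K(\varepsilon'^2/\sigma^2)-1=o(1/m)$. Under $G_m$, all but $o_P(m)$ genes have $S_\varepsilon(\Delta_i)=[K]$.

Next suppose that $\sigma m^{-1/4}<T^{-3/2}$. Then $\kappa=0$, $v\equiv1$, and $\sigma\ge m^{-1/2}$, so $T\le m$. Repeat the construction of Lemma 3 with $\Omega=\sqrt{2K+4}\,T$ and with $a$ fixed by (A1). Steps 1–3 need only $\Omega\to\infty$ and $\varepsilon'^2\Omega^3\to0$. The relative error in (A.3) is at most $m^{-2+o(1)}$, so both conclusions of the lemma hold. Under $G_m$, the fraction of genes obeying the pattern is at most $E(1-v_\eta)+o_P(1)$.

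In both cases, the fraction of genes obeying the pattern under $G_m$ can be made arbitrarily small. With probability tending to one, an honest list has at most $(1-\alpha)^{-1}$ times as many members as there are such genes. The laws of the data under $G_m$ and $G$ merge in TV. Hence $|L|=o_P(m)$ under $G$, and $\mathrm{MSR}\to1$. ∎
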